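# Approximation of matrix curves and their derivatives on the fixed-rank manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermite interpolation on the manifold of rank-$k$ matrices presupposes a curve on that manifold with the right positions and velocities. Often one knows only that a smooth matrix curve $A$ has a small singular value $\sigma_{k+1}$. Let $A$ be a real matrix curve on $[-1,1]$ with $C^4$ norm at most one and $\sigma_{k+1}(A(t))\le\varepsilon\le1$. For every $\delta\in[\varepsilon,\sqrt\varepsilon]$ we construct a rational curve of rank exactly $k$ with position error $O(\delta)$ and velocity error $O(\varepsilon/\delta)$ on $[-\frac12,\frac12]$. On the whole interval, our velocity bound has an additional factor of order $\log\log(1/\varepsilon)$. Errors are measured in the spectral norm, and the constants do not depend on the matrix size, the rank, the smallest retained singular value or any spectral gap. Affine examples of rank $O(\log(2\delta/\varepsilon))$ show that the interior trade-off is optimal. In particular, the worst interior $C^1$ error over all sizes and ranks has exact order $\sqrt\varepsilon$. For $s$ derivatives and curves bounded in $C^{s(s+3)}$, the exact order is $\varepsilon^{1/(s+1)}$.

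## 1 Introduction

Large time-dependent matrices are routinely replaced by curves of low rank. Several methods for doing so involve velocities as well as positions. Hermite interpolation joins pairs of points and tangent vectors on the fixed-rank manifold [1]. Dynamical low-rank approximation (DLRA) seeks a curve on this manifold whose velocity nearly satisfies a given differential equation [2].

The usual justification for such methods is that the singular values of the exact curve $A(t)$ decay. By the Eckart–Young theorem, this provides a good approximation at each separate time. It does not provide a good velocity, since the truncated singular value decomposition (SVD) need not even be continuous in $t$. In this work, we determine how well a single curve of rank $k$ can reproduce both $A$ and its derivatives.

**Related work.** Three lines of research lead to this question.

(i) *Manifold interpolation.* Séguin and Kressner [1] construct a retraction-based Hermite (RH) interpolant that applies to the fixed-rank manifold. They prove fourth-order convergence for $C^4$ curves, assuming in particular that the derivatives of the interpolant stay bounded. Related error bounds appear in [3, 4]. These results concern samples of a curve that lies on the manifold, with constants that depend on the local geometry. In the DLRA application of [1], the solution to be approximated only lies near the manifold.

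(ii) *Dynamical low-rank approximation.* The error bounds in [2, 5] rest on hypotheses about derivatives: either $A=X+E$ with $X$ of rank $k$ and $\dot E$ small, or the vector field has a small normal component. Such hypotheses are not guaranteed in general. The recent work [6] discusses this issue and avoids it by allowing larger ranks.

(iii) *Parametric low-rank approximation.* Smooth matrix decompositions are studied in [7], and the measurability and continuity of best approximations in [8]. Kressner and Lam [9] bound the position error of randomized approximations with oversampling.

If rank $2k$ is allowed, piecewise linear interpolation of truncated SVDs with step size $\sqrt\varepsilon$ already gives velocity error $O(\sqrt\varepsilon)$. We are not aware of an earlier velocity bound for general smooth curves that keeps the rank $k$ and needs no spectral gap.

**Contribution.** Suppose that $\|A\|_{C^4}\le1$ and $\sigma_{k+1}(A(t))\le\varepsilon\le 1$ on $[-1,1]$. For $\varepsilon\le\delta\le\sqrt\varepsilon$, Theorem 7 provides a rational curve $Y$ of rank $k$ with
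$$
\|Y(t)-A(t)\|\le C\delta,\qquad \|\dot Y(t)-\dot A(t)\|\le C\,\frac{\varepsilon}{\delta},\qquad |t|\le\tfrac12, \tag{1}
$$
where $C$ is an absolute constant. A version for $|t|\le1$ loses a doubly logarithmic factor. Theorem 9 shows that (1) is optimal among bounds that are uniform in $k$: in the worst case, the product of the two errors cannot be pushed below order $\varepsilon$ in this range. Both theorems extend to higher derivatives of smoother curves.

The construction covers a segment of nearly low-rank matrices by a convex set on which low-rank approximation is given by one rational formula. A small real translation then moves a complex neighborhood of the segment into a slightly larger set of the same kind, and Cauchy's estimate bounds the derivatives.

Several ingredients are classical. Lemma 5 is a real subspace version of Yuan's lemma [10], closely related to the theorem of Li and Sze [11] on higher-rank numerical ranges. The feedback formula in Proposition 2 and the use of state-space realizations come from systems theory; compare [12]. The binary splitting in Proposition 3 is a standard device for triangular truncation [13]. Lemma 8 uses almost analytic extensions [14].

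**Outline.** Section 2 introduces the convex sets, which we call cells, and Section 3 proves their existence along segments. Section 4 contains the upper and lower bounds for smooth curves. Section 5 gives examples and applications to Hermite interpolation and DLRA. Two technical proofs are deferred to the appendices.

**Mathematical setting.** Let $1\le k<\min\{m,n\}$, and let $\mathcal M_k$ be the manifold of real $m\times n$ matrices of rank $k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\mathcal I=[-1,1]$, $\mathcal I_0=[-\frac12,\frac12]$ and
$$\|A\|_{C^p(\mathcal I)}=\max_{0\le j\le p}\ \max_{t\in\mathcal I}\|A^{(j)}(t)\|.$$
For $0<\varepsilon\le1$, let
$$
\Lambda=\Lambda(\varepsilon):=1+\lceil\log_2\log_2(4/\varepsilon)\rceil .
$$
The letter $C$ denotes positive constants that depend only on the number $s$ of derivatives to be approximated.

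We use two theorems of Schur on the entrywise product $\circ$; see [15, Chapter 1]. If $\Gamma\succeq0$, then $\Gamma\circ X\succeq0$ for every $X\succeq0$, and $\|\Gamma\circ X\|\le\max_j\Gamma_{jj}\,\|X\|$ for every square $X$.

**Problem 1.** Given a smooth curve $A:\mathcal I\to\mathbb R^{m\times n}$ with $\sigma_{k+1}(A(t))\le\varepsilon$ for all $t$, find a smooth curve $Y$ in $\mathcal M_k$ such that $Y-A$ and its first $s$ derivatives are small.

## 2 Rational low-rank approximation on convex cells

### 2.1 A family of convex cells

**Definition 1.** Let $V\subset\mathbb R^m\times\mathbb R^n$ be a subspace of codimension $k$ and let $\varepsilon>0$. The *cell* $\mathcal K(V,\varepsilon)$ consists of all $Z\in\mathbb C^{m\times n}$ such that
$$
\varepsilon\,(|y|^2+|x|^2)+2\operatorname{Re}\,y^*Zx>0 \tag{2}
$$
for every nonzero $(y,x)$ in the complex span of $V$.

Cells are open and convex. On them, the truncated SVD has a rational substitute.

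**Proposition 2.** Let $\mathcal C\subset\mathcal K(V,\varepsilon)$ be compact. There is a rational map $\mathcal Y$ with real coefficients and no poles on $\mathcal C$ such that
$$
\operatorname{rank}\mathcal Y(Z)\le k,\qquad\|Z-\mathcal Y(Z)\|\le\varepsilon\qquad\text{for all }Z\in\mathcal C .
$$

*Proof.* Write $V=\{(y,x):\Psi^\top y=\Omega^\top x\}$ with $\Psi\in\mathbb R^{m\times k}$ and $\Omega\in\mathbb R^{n\times k}$. For large $\lambda$, the form
$$
|y|^2+|x|^2+2\varepsilon^{-1}\operatorname{Re}\,y^*Zx+\lambda^2|\Psi^\top y-\Omega^\top x|^2
$$
is positive definite for all $Z\in\mathcal C$. Otherwise, letting $\lambda\to\infty$ and using compactness would produce a matrix in $\mathcal C$ and a unit vector violating (2).

Absorb $\lambda$ into $\Psi$ and $\Omega$, and set $X_1=[I,\Psi]$, $X_2=[I,\Omega]$. The form becomes
$$
|X_1^\top y|^2+|X_2^\top x|^2+2\operatorname{Re}\,y^*(Z/\varepsilon-\Psi\Omega^\top)x .
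$$
Its positivity means that
$$
T:=X_1^\dagger\,(Z/\varepsilon-\Psi\Omega^\top)\,(X_2^\dagger)^\top
$$
satisfies $\|T\|<1$, where $\dagger$ denotes the pseudoinverse. Partition $T$ with $T_{22}$ of size $k\times k$. Then
$$
Z/\varepsilon=X_1\begin{bmatrix}T_{11}&T_{12}\\T_{21}&I+T_{22}\end{bmatrix}X_2^\top .
$$
Define $E=T_{11}-T_{12}(I+T_{22})^{-1}T_{21}$ and $\mathcal Y(Z)=Z-\varepsilon E$. Since $X_1\operatorname{diag}(E,0)X_2^\top=E$, we obtain
$$
\mathcal Y(Z)=\varepsilon\,X_1\begin{bmatrix}T_{12}\\I+T_{22}\end{bmatrix}(I+T_{22})^{-1}\begin{bmatrix}T_{21}&I+T_{22}\end{bmatrix}X_2^\top ,
$$
which has rank at most $k$.

Given $x$, put $w=-(I+T_{22})^{-1}T_{21}x$. Then $T$ maps $(x,w)$ to $(Ex,-w)$. Hence $|Ex|\le|x|$, and $\|E\|\le1$. ∎

### 2.2 Widening a segment inside a cell

If $A(z)$ is affine and stays in $\mathcal C$, then $\mathcal Y(A(z))$ is holomorphic in $z$. To bound derivatives, we therefore need a cell to contain a complex neighborhood of a real segment. The next result achieves this by a real translation.

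**Proposition 3.** Let $0<\varepsilon\le1$, $L\ge1$, $\kappa=1+\Lambda/L$ and $0<\rho\le1/(61\kappa)$. Let $A_0,A_1$ be real matrices of norm at most one with $A_0\pm LA_1\in\mathcal K(V,\varepsilon)$. Then there is a real matrix $\Delta$ with $\|\Delta\|\le11\kappa\rho$ such that
$$
A_0+zA_1+\Delta\in\mathcal K(V,2\varepsilon)\qquad\text{whenever }|\operatorname{Re}z|\le1+\rho,\ |\operatorname{Im}z|\le\rho .
$$

*Proof.* Choose an orthonormal basis matrix $\begin{bmatrix}P\\Q\end{bmatrix}$ of $V$ for which $P^\top P$ is diagonal. Condition (2) reads $\varepsilon I+\mathsf H(Z)\succ0$, with the real-linear map
$$
\mathsf H(Z)=P^\top ZQ+Q^\top Z^*P .
$$
The matrix $Q^\top Q=I-P^\top P$ is also diagonal. Thus $P=U\operatorname{diag}(u_j)$ and $Q=W\operatorname{diag}(w_j)$ with $u_j,w_j\in[0,1]$, where the nonzero columns of $U$ are orthonormal, as are those of $W$. For every square $X$ of matching size,
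$$
P^\top(UXW^\top)Q=\operatorname{diag}(u_j)\,X\operatorname{diag}(w_j). \tag{3}
$$

Assign to the index $j$ the level
$$
\ell_j=\Big\lfloor\log_2\frac{u_j+\varepsilon}{w_j+\varepsilon}\Big\rfloor .
$$
All levels lie in a range of at most $2\log_2(4/\varepsilon)\le2^\Lambda$ consecutive integers. Set
$$G=P^\top A_1Q,\qquad S_{jl}=\operatorname{sign}(\ell_j-\ell_l),\qquad K_{jl}=\tfrac12(1-S_{jl})G_{jl}.$$
Comparing entries gives
$$
\mathsf H(\mathrm iA_1)=\mathrm i(G-G^\top)=2\mathrm i(K-K^\top)+\mathrm iS\circ\mathsf H(A_1). \tag{4}
$$
We dominate the two terms separately.

*First term.* For a complex vector $\xi$, let $\xi^a$ be its part supported on level $a$, and let
$$\omega_a^2=\sum_{\ell_j=a}(u_j+\varepsilon)(w_j+\varepsilon)|\xi_j|^2.$$
By the definition of the levels, $|P\xi^a|^2\le2^{a+1}\omega_a^2$ and $|Q\xi^b|^2\le2^{-b}\omega_b^2$. Therefore
$$
|\xi^*K\xi|\le\sum_{a\le b}|P\xi^a|\,|Q\xi^b|
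\le\sqrt2\sum_{a\le b}2^{(a-b)/2}\omega_a\omega_b
\le5\sum_a\omega_a^2\le5\sum_j(u_jw_j+3\varepsilon)|\xi_j|^2 .
$$
By (3), $\mathsf H(UW^\top)=2\operatorname{diag}(u_jw_j)$. Hence
$$
\pm2\mathrm i(K-K^\top)\preceq\mathsf H(10\,UW^\top)+60\varepsilon I. \tag{5}
$$

*Second term.* Bisect a range of $2^\Lambda$ integers containing all levels, recursively down to single integers. For each bisection, let $e_-$ and $e_+$ be the indicator vectors of the indices whose levels lie in the lower and the upper half. Any two distinct levels are separated by exactly one bisection. Summing over all bisections therefore gives
$$
\sum(e_++\mathrm ie_-)(e_++\mathrm ie_-)^*=\Gamma-\mathrm iS,\qquad\Gamma:=\sum(e_+e_+^\top+e_-e_-^\top).
$$
It follows that $\Gamma\pm\mathrm iS\succeq0$, $\Gamma\succeq0$ and $\Gamma_{jj}=\Lambda$.

By assumption, $H_\pm=\varepsilon I+\mathsf H(A_0)\pm L\,\mathsf H(A_1)\succ0$. Schur's product theorem yields
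$$(\Gamma+\mathrm iS)\circ H_\pm+(\Gamma-\mathrm iS)\circ H_\mp\succeq0.$$
Equivalently,
$$
\pm\,\mathrm iS\circ\mathsf H(A_1)\preceq L^{-1}\,\Gamma\circ\big(\varepsilon I+\mathsf H(A_0)\big)=L^{-1}\big(\Lambda\varepsilon I+\mathsf H(A_\Gamma)\big). \tag{6}
$$
Here $A_\Gamma=U\big(\Gamma\circ(U^\top A_0W)\big)W^\top$, and the equality follows from (3). Schur's norm bound gives $\|A_\Gamma\|\le\Lambda$.

*The translation.* Let $B=10\,UW^\top+A_\Gamma/L$ and $\Delta=\rho(A_0+B)$. Then $\|\Delta\|\le11\kappa\rho$. By (4)–(6), for real $y$ with $|y|\le\rho$,
$$
y\,\mathsf H(\mathrm iA_1)+\rho\,\mathsf H(B)\succeq-\rho(60+\Lambda/L)\,\varepsilon I .
$$
For real $x$ with $|x|\le1+\rho$, convexity of the cell gives
$$\mathsf H((1+\rho)A_0+xA_1)\succ-(1+\rho)\varepsilon I.$$
Adding the two inequalities, we find for $z=x+\mathrm iy$ that
$$
\mathsf H(A_0+zA_1+\Delta)\succ-(1+61\kappa\rho)\,\varepsilon I\succeq-2\varepsilon I. \qquad∎
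$$

## 3 Existence of cells along segments

We now show that a whole segment fits into one cell, with no loss in $\varepsilon$.

**Theorem 4.** Let $A(t)=A_0+tA_1$ be real, and suppose that $\sigma_{k+1}(A(t))<\varepsilon$ for $|t|\le L$. Then there is a subspace $V$ of codimension $k$ such that $A(t)\in\mathcal K(V,\varepsilon)$ for $|t|\le L$.

Together with Proposition 2, this shows that rational curves of rank at most $k$ come arbitrarily close to the Eckart–Young error $\max_t\sigma_{k+1}(A(t))$ along a segment, even if singular values cross. The proof rests on a property of symmetric pencils.

**Lemma 5.** Let $H(t)=H_0+tH_1$ be real symmetric with at least $d$ positive eigenvalues for each $t\in\mathcal I$. Then there is a real subspace of dimension $d$ on which $H(t)$ is positive definite for all $t\in\mathcal I$.

*Proof.* By compactness, the $d$th largest eigenvalue exceeds some $2\gamma>0$ on $\mathcal I$. Any symmetric pencil within distance $\gamma$ of $H(t)-\gamma I$ on $\mathcal I$ satisfies the hypothesis and is dominated by $H(t)$. We may therefore assume that the pencil is generic: $H_1$ is invertible, and the roots of $\det H(t)$ are simple and different from $\pm1$.

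Null vectors belonging to distinct roots are orthogonal for both bilinear forms $H_0$ and $H_1$. The space thus splits, orthogonally for both forms, into real lines (one for each real root) and real planes (one for each conjugate pair).

On a plane, the inertia of $H(t)$ is constant on $\mathbb R$. Letting $t\to\pm\infty$ shows that $H(t)$ and $H_1$ are indefinite. In a suitable basis,
$$
H(t)=\begin{bmatrix}a&b+t\\b+t&c\end{bmatrix},
$$
and $ac<0$ because there is no real root. So one basis vector is positive for all $t$. Select such a vector from each plane. Also select a vector from each line on which $H(t)$ is positive throughout $\mathcal I$.

Suppose that $r>0$ further vectors are needed. After normalization, the lines with a root in $(-1,1)$ carry the forms $t-a_i$ and $b_j-t$, where $a_1<a_2<\cdots$ and $b_1>b_2>\cdots$. The hypothesis gives
$$
\#\{i:a_i<t\}+\#\{j:b_j>t\}\ge r\qquad\text{for all }t\in\mathcal I .
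$$
Taking $t=\pm1$ shows that both lists have at least $r$ entries. Taking $t=a_i$ with $i\le r$ shows that $b_{r+1-i}>a_i$. On the sum of the two corresponding basis vectors, $H(t)$ has the constant value $b_{r+1-i}-a_i>0$. This gives $r$ further vectors. All selected vectors are mutually orthogonal for every $H(t)$, which proves the claim. ∎

*Proof (of Theorem 4).* The eigenvalues of
$$
H(t)=\begin{bmatrix}\varepsilon I&A(Lt)\\A(Lt)^\top&\varepsilon I\end{bmatrix}
$$
are $\varepsilon\pm\sigma_j(A(Lt))$ and, if $m\ne n$, also $\varepsilon$. At least $m+n-k$ of them are positive for $t\in\mathcal I$. Let $V$ be the subspace from Lemma 5. A real symmetric matrix that is positive definite on $V$ is also positive definite on its complex span, so (2) holds. ∎

**Corollary 6.** Let $0<\varepsilon,\delta\le1$, $L\ge1$ and $\kappa=1+\Lambda/L$. Let $A(t)=A_0+tA_1$ be real, with $\|A_0\|,\|A_1\|\le1$ and $\sigma_{k+1}(A(t))<\varepsilon$ for $|t|\le L$. Then there is a real rational matrix function $G$ such that, on $\mathcal I$,
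$$
\operatorname{rank}(A+G)\le k,\qquad\|G\|\le\delta+2\varepsilon,\qquad\|G^{(j)}\|\le2\,j!\,\varepsilon\,(61\kappa/\delta)^j\quad(j\ge1).
$$

*Proof.* Apply Theorem 4, and then Proposition 3 with $\rho=\delta/(61\kappa)$. As $z$ ranges over the rectangle in that proposition, the matrices $A(z)+\Delta$ form a compact subset of $\mathcal K(V,2\varepsilon)$. Take $\mathcal Y$ from Proposition 2 and set $G(z)=\mathcal Y(A(z)+\Delta)-A(z)$. Then $G-\Delta$ is holomorphic and bounded by $2\varepsilon$ on the rectangle. Cauchy's estimate on discs of radius $\rho$ gives the derivative bounds. ∎

## 4 Analysis of the approximation error

### 4.1 Upper bound

Our main result addresses Problem 1 for general smooth curves. For $s=1$ the required smoothness is $p=4$.

**Theorem 7.** Let $s\ge1$ be an integer, $p=s(s+3)$ and $0<\varepsilon\le1$. Suppose that $A:\mathcal I\to\mathbb R^{m\times n}$ is of class $C^p$ with
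$$
\|A\|_{C^p(\mathcal I)}\le1,\qquad\sigma_{k+1}(A(t))\le\varepsilon\quad\text{for all }t\in\mathcal I .
$$
Then the following statements hold for every $\delta\in[\varepsilon,\varepsilon^{1/(s+1)}]$, with $C$ depending only on $s$.

(i) There is a rational curve $Y:\mathcal I\to\mathcal M_k$ such that
$$
\|Y^{(j)}(t)-A^{(j)}(t)\|\le C\,(\delta+\varepsilon\,\delta^{-j}),\qquad t\in\mathcal I_0,\quad0\le j\le s .
$$

(ii) There is a rational curve $Y:\mathcal I\to\mathcal M_k$ such that
$$
\|Y^{(j)}(t)-A^{(j)}(t)\|\le C\,\big(\delta+\varepsilon\,(\Lambda/\delta)^j\big),\qquad t\in\mathcal I,\quad0\le j\le s .
$$

The proof represents $A$, up to a small error, as a Schur complement of a much larger affine curve. The increase in size and rank is harmless because Corollary 6 depends on neither. The required representation is proved in Appendix A.

**Lemma 8.** Let $p=s(s+3)$ and $0<h\le1$. Let $f:\mathbb R\to\mathbb R^{m\times n}$ be of class $C^p$ and supported in $[-2,2]$, with $\|f\|_{C^p(\mathbb R)}\le1$. There are real matrices $M,B_1,B_2$ of norm at most $C$ such that $R(t)=(tI-M)^{-1}$ exists for all real $t$ and, for $0\le j\le s$,
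$$
\|R^{(j)}\|\le Ch^{-j-1},\qquad\|B_1R^{(j)}\|+\|R^{(j)}B_2\|\le C,\qquad\|(f-B_1RB_2)^{(j)}\|\le Ch^{p-j}
$$
on $\mathbb R$.

*Proof (of Theorem 7).* We may assume that $\varepsilon$ is below a threshold depending only on $s$. Otherwise $\delta$ is bounded below, and any constant curve in $\mathcal M_k$ of norm one suffices.

*Step 1: extension to $\mathbb R$.* For (i), take a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $\mathcal I_0$ and is supported in $(-1,1)$. Replace $A(t)$ by $A(t\chi(t))$. The new curve agrees with the old one on $\mathcal I_0$ and satisfies $\sigma_{k+1}\le\varepsilon$ on all of $\mathbb R$. Set $A_\infty=A(0)$ and $L=\Lambda$, so that $\kappa=2$.

For (ii), extend $A$ by its Taylor polynomials at $\pm1$ and multiply by a cutoff that equals one on $\mathcal I$. Set $A_\infty=0$ and $L=1$, so that $\kappa\le2\Lambda$.

In both cases, $A-A_\infty$ is supported in $[-2,2]$ with $C^p$ norm at most $C$, and $\sigma_{k+1}(A(t))\le\varepsilon$ for $|t|\le L$.

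*Step 2: linearization.* Set $h=\varepsilon^{1/p}$. Since $p\ge(s+1)^2$, we have
$$
\delta\le h^{s+1}. \tag{7}
$$
After a constant rescaling, Lemma 8 provides $A_h=A_\infty+B_1RB_2$ with
$$
\|(A-A_h)^{(j)}\|\le C\varepsilon h^{-j}\le C\varepsilon\,\delta^{-j},\qquad0\le j\le s. \tag{8}
$$
Let $\nu$ be the order of $M$. Then $A_h(t)$ is the Schur complement of the leading block in
$$
\mathcal L(t)=\begin{bmatrix}M-tI&B_2\\B_1&A_\infty\end{bmatrix}.
$$
Subtracting the rank-$k$ truncation error of $A_h(t)$ from the last block leaves a matrix of rank at most $\nu+k$. Hence
$$\sigma_{\nu+k+1}(\mathcal L(t))\le\sigma_{k+1}(A_h(t))<C\varepsilon\qquad\text{for }|t|\le L.$$
Apply Corollary 6, with rank $\nu+k$, to $\mathcal L$ divided by a suitable constant. We obtain a real rational $G$ such that, on $\mathcal I$ and for $0\le j\le s$,
$$
\operatorname{rank}(\mathcal L+G)\le\nu+k,\qquad\|G^{(j)}\|\le C\delta a_j,\qquad a_j:=1+\frac\varepsilon\delta\Big(\frac\kappa\delta\Big)^j .
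$$

*Step 3: return to the original size.* Call a matrix function $X$ *controlled* if $\|X^{(j)}\|\le Ca_j$ on $\mathcal I$ for $0\le j\le s$. Since $\varepsilon\le\delta\le\kappa$, we have $a_0\le2$ and $a_ia_j\le3a_{i+j}$. By the Leibniz rule, products of controlled functions are controlled. So is the inverse of a controlled function, provided that this inverse is bounded by two.

Define
$$
F=\begin{bmatrix}I&0\\B_1R&I\end{bmatrix}G\begin{bmatrix}I&RB_2\\0&I\end{bmatrix}.
$$
By Lemma 8, $F/\delta$ is controlled. By Lemma 8 and (7), so is $\delta R$. The same two triangular factors transform $\mathcal L+G$ into
$$
\begin{bmatrix}-R^{-1}+F_{11}&F_{12}\\F_{21}&A_h+F_{22}\end{bmatrix}.
$$
For small $\varepsilon$ we have $\|RF_{11}\|\le C\delta/h\le Ch^s\le\frac12$. The leading block is therefore invertible, and its Schur complement
$$
Y=A_h+F_{22}+F_{21}(I-RF_{11})^{-1}RF_{12}
$$
has rank at most $k$. Moreover,
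$$
\frac{Y-A_h}\delta=\frac{F_{22}}\delta+\frac{F_{21}}\delta\Big(I-(\delta R)\frac{F_{11}}\delta\Big)^{-1}(\delta R)\,\frac{F_{12}}\delta
$$
is controlled. Together with (8), this proves the error bounds.

*Step 4: rank exactly $k$.* The minors of order $k+1$ of $Y$ vanish identically. Clearing denominators and using the Smith normal form, write $Y=UW^\top/q$. Here $U$ and $W$ are real polynomial matrices with $k$ columns, and the scalar polynomial $q$ has no zero on $\mathcal I$.

The $m\times k$ matrices of rank less than $k$ form a variety of dimension $(k-1)(m+1)$. Hence the constant matrices $U_0$ for which $U(t)+U_0$ is rank deficient for some $t\in\mathcal I$ form a semialgebraic set of dimension at most $1+(k-1)(m+1)<mk$. The same argument applies to $W$. Arbitrarily small constant perturbations of $U$ and $W$ thus give rank $k$ throughout $\mathcal I$, and they preserve the bounds after doubling $C$. ∎

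### 4.2 Lower bound

Theorem 7(i) is sharp for every admissible $\delta$, already for affine curves.

**Theorem 9.** For each integer $s\ge1$ there is $c_s>0$ with the following property. Let $0<\varepsilon\le\delta\le\varepsilon^{1/(s+1)}\le1$. There are $k\le C\log(2\delta/\varepsilon)$ and an affine curve $A:\mathbb R\to\mathbb R^{(k+2)\times(k+2)}$ with
$$
\|A(0)\|+\|\dot A\|\le1,\qquad\sigma_{k+1}(A(t))\le\varepsilon\quad\text{for all }t\in\mathbb R,
$$
such that no $C^s$ curve $Y$ of rank at most $k$ satisfies
$$
\|Y^{(j)}(t)-A^{(j)}(t)\|\le c_s(\delta+\varepsilon\,\delta^{-j})\qquad\text{for all }t\in\mathcal I_0,\ 0\le j\le s. \tag{9}
$$

The examples have a Schur complement that is small but oscillates rapidly. Let $q=\frac14$, $\alpha=\tau+\mathrm i$ and $\beta=\tau-\mathrm i$. For $N\ge1$, consider the matrix of order $N+1$
$$
B(\tau)=\begin{bmatrix}-q\beta&\alpha&&\\&\ddots&\ddots&\\&&-q\beta&\alpha\\&&&q\end{bmatrix}.
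$$
With $u=q\beta/\alpha$, we have
$$
B(\tau)\,(1,u,\dots,u^N)^\top=qu^Ne_{N+1}. \tag{10}
$$

Let $\tilde B$ be obtained from $B$ by exchanging $\alpha$ and $\beta$. For real $\tau$ this is the complex conjugate of $B$. A constant unitary similarity therefore turns $B\oplus\tilde B$ into the real affine curve
$$
\mathcal B(\tau)=\begin{bmatrix}\operatorname{Re}B&-\operatorname{Im}B\\\operatorname{Im}B&\operatorname{Re}B\end{bmatrix}.
$$
By (10), $\sigma_{2N+1}(\mathcal B(\tau))\le q^{N+1}$ for real $\tau$.

Let $D(\tau)$ be the matrix of order $2N+1$ obtained from $B\oplus\tilde B$ by deleting the first column and the last row of the second block. Define
$$
\Phi(\tau,X)=N\,\frac{\det\big(D(\tau)+X/N\big)}{(\alpha\beta)^N}.
$$

**Lemma 10.** For real $\tau$ and complex $X$ with $\|X\|\le\frac1{20}$, the function $\Phi$ and its derivatives up to order $s+1$, regarded as multilinear forms, are bounded by $C$, uniformly in $N$.

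This lemma is proved in Appendix B.

*Proof (of Theorem 9).* We first treat the case $\varepsilon=\delta^{s+1}$ with $\delta$ small. Let $N$ be the smallest positive integer with $Nq^{N+1}\le\delta^s$. Then
$$
\delta^s/4\le Nq^{N+1}\le\delta^s,\qquad N\le C\log(2/\delta).
$$
In particular, $\eta:=N\delta$ tends to zero with $\delta$. Set $k=2N$ and $A(t)=\frac13\eta\,\mathcal B(t/\eta)$. For $\eta\le1$, this curve satisfies the stated norm and singular value bounds.

Suppose that $Y$ has rank at most $k$ and $\|Y-A\|_{C^s(\mathcal I_0)}\le c\delta$. We derive a contradiction for small $c$ and $\delta$.

*Step 1: a holomorphic replacement for the error.* Apply the unitary similarity and the deletion above to $3(Y-A)/\delta$, and call the result $f$. Then $\|f\|_{C^s(\mathcal I_0)}\le3c$. Since $D(\tau)+f(\eta\tau)/N$ has order $2N+1$ and rank at most $2N$,
$$
\Phi(\tau,f(\eta\tau))=0\qquad\text{for }|\tau|\le1/(2\eta). \tag{11}
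$$
Let $P$ be the Taylor polynomial of degree $s-1$ of $(1+\mathrm it)^{s-1}f(t)$ at zero, and put
$$f_*(t)=P(t)/(1+\mathrm it)^{s-1}.$$
This rational function is bounded by $Cc$ in the closed lower half-plane, and $\|f_*\|_{C^s(\mathbb R)}\le Cc$. For small $c$, both $f$ and $f_*$ are thus bounded by $\frac1{20}$. Their derivatives of order less than $s$ agree at zero, so
$$
\Big\|\frac{\mathrm d^j}{\mathrm d\tau^j}\big[(f-f_*)(\eta\tau)\big]\Big\|\le Cc\,\eta^s|\tau|^{s-j},\qquad|\tau|\le\frac1{2\eta},\quad0\le j\le s. \tag{12}
$$

Set $\psi(\tau)=\Phi(\tau,f_*(\eta\tau))$. For $|\tau|\le1/(2\eta)$, identity (11) gives
$$
\psi(\tau)=\int_0^1\mathrm D_X\Phi\big(\tau,f+\theta(f_*-f)\big)[f_*-f]\,\mathrm d\theta ,
$$
where $f$ and $f_*$ are evaluated at $\eta\tau$. Lemma 10 and (12) imply $|\psi^{(j)}(\tau)|\le Cc\,\eta^s(1+|\tau|)^s$ in this range. Outside it, Lemma 10 gives $|\psi^{(j)}(\tau)|\le C\le C|2\eta\tau|^{s+1}$. Altogether,
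$$
|\psi^{(j)}(\tau)|\le C(c+\eta)\,\eta^s(1+|\tau|)^{s+1},\qquad\tau\in\mathbb R,\quad0\le j\le s. \tag{13}
$$

*Step 2: two estimates of one integral.* Let $\ell=3s+2$ and
$$
J=\int_{\mathbb R}\Big(\frac\alpha\beta\Big)^N\frac{\psi(\tau)}{\alpha\beta^\ell}\,\mathrm d\tau
=N\int_{\mathbb R}\frac{\det\big(D(\tau)+f_*(\eta\tau)/N\big)}{\alpha\,\beta^{2N+\ell}}\,\mathrm d\tau .
$$
In the lower half-plane, the integrand is $O(|\tau|^{-\ell})$ at infinity, and its only pole is a simple one at $-\mathrm i$. The matrix $D(-\mathrm i)$ is diagonal, with
$$|\det D(-\mathrm i)|=4^Nq^{N+1},\qquad \|D(-\mathrm i)^{-1}\|=4.$$
The residue theorem gives
$$
|J|\ge2\pi\,2^{-\ell}Nq^{N+1}\Big(1-\frac1{5N}\Big)^{2N+1}\ge\delta^s/C. \tag{14}
$$

On the other hand, $w=(\alpha/\beta)^N$ satisfies $|w|=1$ and
$$w=\frac{\mathrm i(1+\tau^2)}{2N}\,w'$$
on $\mathbb R$. By (13), the derivatives of $\psi/(\alpha\beta^\ell)$ up to order $s$ are bounded by $C(c+\eta)\eta^s(1+|\tau|)^{-2s-2}$. We may therefore integrate by parts $s$ times without boundary terms, which yields
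$$
|J|\le C(c+\eta)\,\eta^sN^{-s}=C(c+\eta)\,\delta^s .
$$
This contradicts (14) when $c$ is small and $\delta\le\delta_0$, for some $\delta_0>0$ depending only on $s$.

For $\delta_0<\delta\le1$, use the example for $\delta_0$ and replace $c$ by $c\delta_0$. Thus, for every $\delta\in(0,1]$, there is an example with $\sigma_{k+1}\le\delta^{s+1}$ and $k\le C\log(2/\delta)$ for which $\|Y-A\|_{C^s(\mathcal I_0)}\le c\delta$ is impossible.

*Step 3: general $\varepsilon$ and $\delta$.* Set $\delta_1=(\varepsilon/\delta)^{1/s}\le1$ and $\lambda=\delta_1/\delta\ge1$, so that $\lambda\varepsilon=\delta_1^{s+1}$. Let $\hat A$ be the example for $\delta_1$, and put $A(t)=\hat A(\lambda t)/\lambda$. This curve satisfies the stated bounds. If $Y$ satisfied (9), then $\hat Y(t)=\lambda Y(t/\lambda)$ would satisfy
$$
\|\hat Y^{(j)}-\hat A^{(j)}\|\le c_s\big(\lambda^{-j}\delta_1+\delta_1^{s+1-j}\big)\le2c_s\delta_1
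$$
on $\mathcal I_0$ for $0\le j\le s$. This is impossible for $c_s=c/2$. ∎

## 5 Examples and applications

### 5.1 Academic examples

Three small examples explain why simpler constructions cannot give (1).

*The best approximations must be abandoned.* Let $A(t)=\operatorname{diag}(t,\varepsilon)$ and $k=1$. The best approximation at $t=0$ is $\operatorname{diag}(0,\varepsilon)$, and every tangent vector there has a zero $(1,1)$ entry. Any curve in $\mathcal M_1$ that interpolates this matrix at $t=0$ has velocity error at least one.

*Symmetry must be broken.* Let $A(t)=\frac12\operatorname{diag}(t-t_0,\dots,t-t_k)$ with $t_j=-1+2j/k$. Then $\sigma_{k+1}(A(t))\le1/(2k)$ on $\mathcal I$, and Theorem 7 gives the error $O(k^{-1/2})$ in $C^1(\mathcal I_0)$. In contrast, a symmetric curve with velocity error less than $\frac12$ has strictly increasing eigenvalues, so it is singular at only finitely many times. This rules out every construction that preserves symmetry, including singular value thresholding.

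*The degree must increase.* Let $A(t)=\frac14(tI-2J_0)$, where $J_0$ is the nilpotent Jordan block of order $k+1$. Applying $A(t)$ to $(1,t/2,\dots,(t/2)^k)^\top$ shows that $\sigma_{k+1}(A(t))\le2^{-k-2}$ on $\mathcal I$. However, an affine curve of rank at most $k$ has a singular leading coefficient, so its velocity error is at least $\frac14$.

### 5.2 Applications

#### 5.2.1 Hermite interpolation from snapshots

The first example shows that truncated SVDs can be unsuitable as interpolation points. Nevertheless, a moderate number of them determines suitable Hermite data.

**Corollary 11.** Let $A$ satisfy the assumptions of Theorem 7 with $s=1$. Let $X_i$ satisfy $\|X_i-A(t_i)\|\le\varepsilon$ at $\lceil3\varepsilon^{-1/4}\rceil+1$ equispaced nodes of $\mathcal I$, including the endpoints. From these snapshots one can construct a rational curve $Y$ in $\mathcal M_k$ with the following property. For every retraction and every sufficiently fine mesh of $\mathcal I_0$, the RH interpolant $H$ of [1] for the data $(Y,\dot Y)$ on that mesh satisfies
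$$
\|H-A\|_{C^1(\mathcal I_0)}\le C\sqrt\varepsilon .
$$

*Proof.* The snapshot spacing is comparable to $\varepsilon^{1/4}$. Interpolate groups of four consecutive snapshots by cubic polynomials, and blend these with a smooth partition of unity at the same scale. By the Lagrange error formula and the Leibniz rule, the resulting curve $\tilde A$ satisfies
$$\|(\tilde A-A)^{(j)}\|\le C\varepsilon^{1-j/4},\qquad 0\le j\le4.$$
Thus $\|\tilde A\|_{C^4(\mathcal I)}\le C$ and $\sigma_{k+1}(\tilde A)\le C\varepsilon$. After rescaling, Theorem 7(i) gives $Y$ with $\|Y-A\|_{C^1(\mathcal I_0)}\le C\sqrt\varepsilon$.

It remains to show that $H\to Y$ in $C^1$. Let $\Theta(\tau,t,h)$, $\tau\in[0,1]$, denote the RH piece on $[t,t+h]$. It is a composition of retractions and inverse retractions, hence smooth for small $|h|$, and $\Theta(\tau,t,0)=Y(t)$.

Its control points are $Y(t)+\frac j3h\dot Y(t)+O(h^2)$ for $j=0,\dots,3$. To first order in $h$, each endpoint retraction curve is linear interpolation. Hence $\partial_h\Theta(\tau,t,0)=\tau\dot Y(t)$. Consequently, $H=Y(t)+O(h)$ and $\dot H=h^{-1}\partial_\tau\Theta=\dot Y(t)+O(h)$, uniformly. ∎

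The required fineness of the mesh depends on $Y$ and on the retraction. By Theorem 9, no scheme with values in $\mathcal M_k$ can guarantee a better order than $\sqrt\varepsilon$ uniformly in $k$, whatever data it uses.

#### 5.2.2 Dynamical low-rank approximation

Let $A$ solve $\dot A=F(t,A)$ on $\mathcal I$, where $F$ is continuous and is $\mu$-Lipschitz in its second argument for the Frobenius norm. The smallest defect attainable at rank $k$ is
$$
d_k=\inf_Y\Big(\|Y(-1)-A(-1)\|_F+\max_{t\in\mathcal I}\|\dot Y(t)-F(t,Y(t))\|_F\Big),
$$
where the infimum runs over all $C^1$ curves in $\mathcal M_k$.

**Corollary 12.** Suppose that $A$ is of class $C^4$ with $\|A^{(j)}(t)\|_F\le1$ for $0\le j\le4$. Let $\varepsilon>0$ be the largest Frobenius distance from $A(t)$ to $\mathcal M_k$ over $t\in\mathcal I$. Then
$$
\tfrac12e^{-2\mu}\,\varepsilon\le d_k\le C(1+\mu)\,\Lambda(\varepsilon)\sqrt{k\varepsilon}.
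$$

*Proof.* The lower bound follows from Gronwall's inequality. For the upper bound, take $Y$ from Theorem 7(ii) with $s=1$ and $\delta=\sqrt\varepsilon$.

If $Z$ is within Frobenius distance $\theta$ of a matrix of rank at most $r$, then $\|Z\|_F\le\sqrt r\,\|Z\|+\theta$. This applies to $Y-A$ with $r=2k$ and $\theta=\varepsilon$.

The tangent vector $\dot Y$ has rank at most $2k$. A difference quotient of best approximations with step $\pm\sqrt\varepsilon$ also has rank at most $2k$, and it lies within Frobenius distance $3\sqrt\varepsilon$ of $\dot A$. The inequality therefore applies to $\dot Y-\dot A$ with $r=4k$ and $\theta=3\sqrt\varepsilon$. The claim now follows from
$$\|\dot Y-F(t,Y)\|_F\le\|\dot Y-\dot A\|_F+\mu\|Y-A\|_F. \qquad∎$$

The exponent $\frac12$ cannot be increased. Indeed, take $F=\dot A$ for the curves of Theorem 9 with $s=1$ and $\delta=\sqrt\varepsilon$. Their Frobenius distance to $\mathcal M_k$ is at most $\sqrt2\,\varepsilon$, their rank parameter is $k=O(\log(2/\varepsilon))$, and $d_k\ge c\sqrt\varepsilon$.

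For smooth solutions, singular value decay thus implies a splitting $A=X+E$ of the kind assumed in [2]. It also implies a small normal component of $F$ along one trajectory in $\mathcal M_k$. We do not claim that the DLRA solution follows this trajectory, whose construction uses $A$ on the whole interval.

## 6 Conclusion

For matrix curves bounded in $C^4$, a pointwise distance $\varepsilon$ to the fixed-rank manifold implies an interior $C^1$ distance of order $\sqrt\varepsilon$ to a curve on the manifold. The constant is absolute in the spectral norm, and the trade-off between position and velocity errors is sharp over all sizes and ranks. This identifies the worst-case accuracy available to fixed-rank Hermite interpolation when the underlying curve is only approximately of low rank.

We do not know whether the factor $\Lambda$ is needed near the endpoints, whether the smoothness assumption can be lowered, or what the best exponent is for a fixed rank. The construction also passes through a large linearization, and an efficient implementation remains to be developed.

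## Appendix A. Proof of Lemma 8

Note that $p=s(s+3)$ is even and $p\ge2s+2$. Let $\chi$ be a smooth even cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. For $z=x+\mathrm iy$, define
$$
\tilde f(z)=\chi(y)\sum_{j=0}^{p-1}f^{(j)}(x)\frac{(\mathrm iy)^j}{j!},\qquad g=\tfrac12(\partial_x+\mathrm i\partial_y)\tilde f .
$$
The function $g$ is continuous, with $g(\bar z)=\overline{g(z)}$ and $\|g(z)\|\le C|y|^{p-1}$. For $|y|\le1$,
$$g(z)=\frac{f^{(p)}(x)\,(\mathrm iy)^{p-1}}{2\,(p-1)!}.$$
The Cauchy–Pompeiu formula gives
$$
f(t)=\frac2\pi\operatorname{Re}\int_0^2\!\!\int_{-2}^2\frac{g(z)}{t-z}\,\mathrm dx\,\mathrm dy .
$$

Because $p$ is even, the part with $y<h$ equals
$$
\pm\frac1{(p-1)!}\int_0^hy^{p-1}\,(\mathcal P_y*f^{(p)})(t)\,\mathrm dy,\qquad\mathcal P_y(t)=\frac{y}{\pi(t^2+y^2)} .
$$
Since $\|\mathcal P_y^{(j)}\|_{L^1}\le Cy^{-j}$, its $j$th derivative is bounded by $Ch^{p-j}$ for $j\le s$.

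Replace the part with $y\ge h$ by a Riemann sum
$$\sum_l\operatorname{Re}\frac{D_l}{t-z_l},\qquad z_l\in[-2,2]+\mathrm i[h,2],$$
omitting terms with $D_l=0$. As the mesh is refined, these sums and their first $s$ derivatives converge uniformly on $\mathbb R$. We may therefore assume that the additional error in $C^s(\mathbb R)$ is at most $h^p$. Uniform convergence also allows us to assume that
$$
\sum_l\frac{\|D_l\|}{|t-z_l|^{2j}}\le1+\frac2\pi\int_h^2\!\!\int_{-2}^2\frac{\|g(z)\|}{|t-z|^{2j}}\,\mathrm dx\,\mathrm dy\le C,\qquad0\le j\le s+1. \tag{15}
$$
The last bound is immediate for $j=0$. For $j\ge1$, integration in $x$ leaves at most $C\int_0^2y^{p-2j}\,\mathrm dy$, and $p\ge2j$.

Take one copy of $\mathbb C^n$ for each $l$, and regard their direct sum as a real Euclidean space. With $d_l=\|D_l\|^{1/2}$, define the real-linear maps
$$
M\xi=(z_l\xi_l)_l,\qquad B_2x=(d_lx)_l,\qquad B_1\xi=\sum_ld_l^{-1}\operatorname{Re}(D_l\xi_l).
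$$
Then $B_1R(t)B_2$ is the Riemann sum, $\|M\|\le3$ and $\|R(t)\|\le1/h$. By (15) and the Cauchy–Schwarz inequality, $B_1R^j$ and $R^jB_2$ are bounded by $C$ for $0\le j\le s+1$. The remaining estimates follow from $R^{(j)}=(-1)^jj!\,R^{j+1}$. ∎

## Appendix B. Proof of Lemma 10

The function $\Phi$ is holomorphic for $\tau\ne\pm\mathrm i$. By Cauchy's estimates, it suffices to prove $|\Phi|\le C$ for $|\operatorname{Im}\tau|\le\frac13$ and $\|X\|\le\frac1{10}$. In this strip, $|\alpha|,|\beta|\ge\frac23$ and $\frac12\le|\alpha/\beta|\le2$.

Let $D'$ be obtained from $D$ by deleting the first column and row $N+1$. It is the direct sum of two bidiagonal matrices of order $N$. One has diagonal $\alpha$ and subdiagonal $-q\beta$, and the other has diagonal $\beta$ and subdiagonal $-q\alpha$. Hence $\det D'=(\alpha\beta)^N$, and a Neumann series gives $\|D'^{-1}\|\le3$. If $X'$ is the corresponding submatrix of $X$, then
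$$
\|(D'+X'/N)^{-1}\|\le5,\qquad|\det(D'+X'/N)|\le\Big(1+\frac3{10N}\Big)^{2N}|\alpha\beta|^N\le2|\alpha\beta|^N .
$$

Let $x=(1,u,\dots,u^N,0,\dots,0)^\top$ with $u=q\beta/\alpha$. Then $|u|\le\frac12$ and $|x|\le2$. Replacing the first column of $D+X/N$ by $(D+X/N)x$ leaves the determinant unchanged. By (10), the new column has norm at most $2^{-N}+2\|X\|/N\le C/N$. Row $N+1$, without its first entry, has norm at most one.

The scalar Schur complement of $D'+X'/N$ in the modified matrix therefore has modulus at most $C/N$. It follows that $|\det(D+X/N)|\le C|\alpha\beta|^N/N$, that is, $|\Phi|\le C$. ∎
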